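# Rank-One Global Attention Aligns with All of 2-FWL at Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Puny, Ben-Hamu and Lipman (2020) proved that a graph network with random features and Low-Rank Global Attention (LRGA) aligns with one head of one update of the 2-Folklore Weisfeiler–Lehman algorithm (2-FWL). Their bounds on the rank, on the number of heads in a full update, and on the sample complexity are exponential in the number of vertices $n$.

We show that attention of rank one aligns with the entire algorithm. With $h\le n$ heads per layer, width $\tilde O(n)$ and depth $\tilde O(n^2/h)$, a network computes the color partitions of all rounds with high probability. In addition: (i) the width and the total amount of attention are optimal up to logarithmic factors, the latter among networks with one message passing layer; (ii) the only nonlinear module to learn is $z\mapsto z^2$, to accuracy $\Theta(1/n)$, which gives polynomial sample complexity; and (iii) the construction extends to $k$-FWL for every fixed $k$. The lower bound already holds for two rounds. Running 2-FWL to stability therefore takes about as much attention as running its first two rounds.

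## 1 Introduction

Message passing networks without node identifiers are bounded by vertex color refinement. Networks that match the stronger 2-FWL test usually keep a feature vector for every pair of vertices. It is natural to ask how cheaply a network that keeps only node features can run the same algorithm.

Puny et al. (2020) studied this question for Random Graph Neural Networks (RGNNs), which receive fresh random node features in each forward pass. Their Theorem 1 states that an RGNN with LRGA can simulate one coordinate, or head, of the 2-FWL update by learning monomials. The monomials have degree up to $n$ already in the first round. The rank is the dimension of a polynomial kernel of that degree, and the sample bound contains the factor $(n^2+1)^{(n+1)/2}$. The theorem thus does not cover attention whose rank is small.

We replace these bounds by nearly tight ones. A head of rank $\kappa$ forms $\kappa^2$ sums over the nodes and costs $O(n\kappa^2)$ operations. We therefore measure the *total attention* of a network by $K=\sum\kappa^2$, summed over all heads of all layers. For a complete run of 2-FWL, the comparison is as follows.

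| Simulation | Rank | Width | Total attention |
|---|---|---|---|
| Puny et al. (2020) | exponential | exponential | exponential |
| Hashed matrix products in every round | $n$ | $\tilde O(n)$ | $\tilde O(n^3)$ |
| Copying the graph to every node | $1$ | $\tilde\Omega(n^2)$ | $\tilde O(n^2)$ |
| **Theorem 1** | $1$ | $\tilde O(n)$ | $\tilde O(n^2)$ |
| **Lower bound, Theorem 2** | any | $\tilde\Omega(n)$ | $\tilde\Omega(n^2)$ |

The second and third rows describe what the known techniques of Section 2 give when transferred to LRGA. In all rows, message passing is used once, to read the graph, as it is by Puny et al.

The saving comes from amortizing over rounds. By Hopcroft's rule, each pair needs a new color name only $O(\log n)$ times, so all renamings can be broadcast. The difficulty is to find which pairs to rename. A few renamings can change the neighborhoods of all $n^2$ pairs, and no node has room for the whole coloring. We keep the hash of each neighborhood as a sum of two shares, one at each endpoint, and update the shares locally. We then locate the splits by linear tests on the shares, without assembling most of the hashes.

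## 2 Related Work

**Random features and identifiers.** Random features were studied by Sato et al. (2021) and shown to give universality by Abboud et al. (2021) and Puny et al. (2020). Loukas (2020) obtains universality by collecting the graph at each node, and proves lower bounds through communication bottlenecks. Our lower bound is an argument of that kind. Rosenbluth and Grohe (2025) simulate polynomial-time algorithms on connected graphs by recurrent networks with random features. Polynomial size alone is therefore not new, and our contribution is the near-optimal cost. Our networks depend on $n$; see Nerem et al. (2026) for obstacles to size-uniform approximation.

**Simulating Weisfeiler–Lehman tests.** Maron et al. (2019) express 2-FWL through matrix products. Transformers on pairs or tuples match higher-order tests (Müller and Morris, 2024; Müller et al., 2024). Vignac et al. (2020) propagate one-hot identifiers, and Yehudai et al. (2025) compute matrix powers with node tokens of linear width. Skresanov (2022) performs a 2-FWL round by randomized matrix products. Together these suggest rank-$n$ attention in each round, of which there can be $\Omega(n)$ (Fürer, 2001). We adopt from Aamand et al. (2022) the use of random weights as hash seeds; their result concerns vertex refinement. Our heads only compute averages, so the upper bound also holds for networks with a virtual node (Cai et al., 2023).

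**Algorithmic tools.** The rule of Hopcroft (1971) underlies the sequential $O(n^{k+1}\log n)$ algorithm of Immerman and Lander (1990). Searching dyadic intervals with linear sketches is standard in streaming (Cormode and Muthukrishnan, 2005), and related tests locate errors in matrix products (Gąsieniec et al., 2017). We also use sorting networks (Batcher, 1968), signal restoration in the manner of von Neumann (1956), and a comparison of color statistics in the manner of Otto (1997).

## 3 Preliminaries and notations

Graphs are simple and undirected, with vertex set $V$, $|V|=n\ge2$, and adjacency matrix $A$. Vertices may carry input features of $O(\log n)$ bits. Networks represent bits by $\pm1$.

Fix $k\ge2$ and put $N=n^k$. For $e\in V^k$, the tuple $e[i\leftarrow w]$ is obtained by replacing the $i$th entry with $w$. The *isomorphism type* of $e$ records the equalities, adjacencies and input features of its entries. The notation $\tilde O$ hides constants depending on $k$ and powers of $\log(n/\delta)$, where $\delta$ is the failure probability.

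We use the Schwartz–Zippel lemma: a nonzero polynomial of degree at most $r$ over $\mathbb F_P$ vanishes at a uniformly random point with probability at most $r/P$.

## 4 Rank-one global attention

For row-wise maps $m_1,\dots,m_4$ with $\kappa$ outputs, the LRGA head of Puny et al. is

$$\mathrm{LRGA}(X)=\Big[\tfrac1{\eta}\,m_1(X)\big(m_2(X)^Tm_3(X)\big),\ m_4(X)\Big],\qquad \eta=\tfrac1n\big(\mathbf 1^Tm_1(X)\big)\big(m_2(X)^T\mathbf 1\big).$$

As in their implementation, a row-wise map $m_5$ ends each layer:

$$X^{l+1}=m_5\big([X^l,\ \mathrm{LRGA}_1(X^l),\dots,\mathrm{LRGA}_h(X^l),\ A\,m_0(X^l)]\big).\tag{1}$$

The message passing block $A\,m_0(X^l)$ may be absent. The input $X^0$ consists of the vertex features and $d$ independent uniform signs per node.

**Quadratic networks.** All our heads have $\kappa=1$, $m_1=m_2=1$ and $m_4=0$. Then $\eta=n$, and the head returns the average of $m_3$ over the nodes. The maps $m_0,m_3$ are affine, and

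$$m_5(x)=L\big(x,\ q(L'x)\big),$$

where $L,L'$ are affine and $q(z)=z^2$ acts entrywise. We call this a *quadratic network*. Its width counts both features and squaring units.

**Inexact modules.** An *$\varepsilon$-execution* is a forward pass in which an adversary may change each feature, head output, neighbor sum, and argument or value of $q$ by at most $\varepsilon$. This covers rounding as well as errors in a learned $q$.

## 5 Theoretical Analysis

### 5.1 RGNN with rank-one LRGA aligns with k-FWL

**Algorithmic alignment.** Specializing a notion of Xu et al. (2020), Puny et al. say that a network aligns with an algorithm if monomials are the only functions it must learn in order to simulate it. In a quadratic network these monomials have degree at most two.

**The $k$-FWL algorithm.** Let $\chi_0(e)$ be the isomorphism type of $e\in V^k$, and define

$$\chi_{t+1}(e)=\big(\chi_t(e),\mathcal M_t(e)\big),\qquad \mathcal M_t(e)=\{\!\{\big(\chi_t(e[1\leftarrow w]),\dots,\chi_t(e[k\leftarrow w])\big):w\in V\}\!\}.$$

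Two graphs are *distinguished in $T$ rounds* if their multisets of $\chi_T$-colors differ.

The multiset $\mathcal M_t(e)$ determines $\chi_{t+1}(e)$. Indeed, the member with $w=e_1$ is the only one whose second component describes a tuple with equal first two entries, and its first component is $\chi_t(e)$.

Döring and Neuen (2026) prove that the partition stabilizes within $5(n-1)$ rounds for $k=2$, and within $O(n^{k-1})$ rounds for fixed $k$. One further round suffices to distinguish any two graphs that $k$-FWL ever distinguishes.

**Main result.** Some biases of the first layer are drawn at random once and used for all graphs. We call them the *seed*.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$ be fixed, $1\le T,h\le n^k$ and $0<\delta<1/2$. There is a quadratic network with $h$ rank-one heads per layer, one message passing layer, $d=O(\log(n/\delta))$, and*

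$$\text{depth }\ \tilde O\big(T+n^k/h\big),\qquad \text{width }\ \tilde O\big(n^{k-1}+h+T\big),$$

*such that for any two $n$-vertex graphs $G,G'$, with probability at least $1-\delta$ over the seed and the random features, all $(c/n)$-executions satisfy the following.*

*(a) For every tuple $e$, each node of $e$ holds a string $Y(e)$ of $\tilde O(1)$ bits in the signs of its final features. The string depends only on the seed and the isomorphism class of the graph with the tuple $e$.*

*(b) There are fixed maps $\mathrm{dec}_0,\dots,\mathrm{dec}_T$ such that, in each graph, $\mathrm{dec}_t\circ Y$ and $\chi_t$ induce the same partition of the tuples.*

*(c) The multisets of strings $Y(e)$ in $G$ and $G'$ differ if and only if $k$-FWL distinguishes the graphs in $T$ rounds.*

The strings are indexed by identifiers that the network computes, and each node also holds its own one-hot identifier. For $k=2$, after rounding to $0/1$, each bit of $Y(u,v)$ is the inner product of a block of features of $u$ with the identifier of $v$. The output is thus a node factorization in the sense of Puny et al.

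Taking $T$ from the stabilization bound gives the following.

**Corollary 1.** *For every $1\le h\le n$, an RGNN with $h$ rank-one heads per layer aligns with the whole 2-FWL algorithm at width $\tilde O(n)$ and depth $\tilde O(n^2/h)$. For the whole $k$-FWL algorithm, width $\tilde O(n^{k-1})$ and depth $\tilde O(n^k/h)$ suffice.*

The affine maps in the construction have $\tilde O(1)$ nonzero entries per row. For $k=2$ and $h=n$, a forward pass therefore takes $\tilde O(n^3)$ arithmetic operations.

**Sample complexity.** Let $r$ be least with $2^{-r}\le c/n$, and let $\Gamma$ be the set of multiples of $2^{-r}$ in $[-1,1]$. Thus $|\Gamma|=\Theta(n)$.

**Corollary 2.** *Suppose that $\hat q$ satisfies*

$$\mathbb E_{z\sim\mathrm{Unif}(\Gamma)}\min\{1,|\hat q(z)-z^2|\}\le \frac{c}{n|\Gamma|}.$$

*Then Theorem 1 holds, on every pair of graphs, when each squaring unit rounds its argument to $\Gamma$ and applies $\hat q$.*

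*Proof.* The hypothesis bounds the error at every point of $\Gamma$ by $c/n$. All arguments of $q$ lie in $[-1,1]$ by Proposition 1 below. The forward pass is therefore a $(c/n)$-execution. ∎

A learner that reaches mean error $\gamma$ on $z^2$ from $O(\gamma^{-2}\log(1/\delta))$ samples thus needs $O(n^4\log(1/\delta))$ samples, independently of $k$ and $T$. This is the learning rate that Puny et al. (Proposition 3, following Arora et al., 2019) state for two-layer MLPs on a fixed monomial. The guarantee concerns training the module separately, with the affine wiring given.

**Optimality.** The lower bound permits arbitrary modules and ranks.

**Theorem 2.** *Consider a network of the form (1), with arbitrary row-wise maps and any randomness independent of the graph. Suppose its features, neighbor sums, entries of $m_2^Tm_3$ and normalizers $\eta$ are stored in $p$ bits each. Suppose that on every $n$-vertex graph, with probability at least $1/2$, a fixed function of the final features of $u$ and $v$ induces the round-two 2-FWL partition of the pairs $(u,v)$. Then*

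$$p\,d_{\rm out}=\Omega(n),\qquad p\,(K+nM)=\Omega(n^2).$$

*Here $d_{\rm out}$ is the final width, and $M$ is the total message dimension of all message passing layers after the first.*

The proof is in Appendix C. For $k=2$, the networks of Corollary 1 satisfy the hypothesis by (b). They have $M=0$ and can be run with $p=O(\log n)$. Their width is therefore optimal up to logarithmic factors. Among networks with one message passing layer, so are their total attention and, for each number $h\le n$ of rank-one heads, their depth.

### 5.2 Proof of Theorem 1

The proof has five parts. We (i) reduce the task to a program that communicates by global sums; (ii) define labels that rarely change; (iii) maintain neighborhood hashes as local shares; (iv) perform a round at a cost proportional to the number of changed labels; and (v) assemble the output.

**Part (i).** Put $W=n^{k-1}+h+T$. A *word* is a nonnegative integer of $O(\log(n/\delta))$ bits.

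**Definition 1 (Summation program).** Each node has $\tilde O(W)$ bits of memory, initially containing its input features, its random signs and the seed. In a *step*, all nodes apply the same Boolean circuit, of size $\tilde O(W)$ and depth $\tilde O(1)$, to their memories. Each node proposes $h$ words, and every node receives the $h$ sums over all nodes. In one prescribed step, the nodes instead propose distinct unit vectors of length $n$, and each receives the sum over its neighbors.

**Proposition 1.** *A summation program with $S$ steps is simulated by a quadratic network of width $\tilde O(W)$ and depth $\tilde O(S)$, with $h$ heads per layer and one message passing layer. For an absolute constant $0<c<1$, every $(c/n)$-execution returns the correct memory bits as signs and keeps all arguments of $q$ in $[-1,1]$.*

The proof is in Appendix A. We next give these programs three facilities.

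*Range sums.* Suppose a node holds a table of $\tilde O(W)$ address–value pairs and a list of $\tilde O(W)$ address intervals. It sorts the entries together with the interval endpoints, takes prefix sums, sorts back and subtracts. This gives the sum of the values in each interval. With Batcher's network, which sorts $m$ items using $O(m\log^2m)$ comparators in depth $O(\log^2m)$, the circuit fits into a step.

Lookups are a special case. Batches of increments or nonconflicting overwrites follow by letting each table entry look up the changes addressed to it. If all nodes use the same $h$ intervals and propose their answers, everyone learns the $h$ range sums over the union of all tables.

*Identifiers.* The random strings of the nodes are distinct except with probability at most $n^22^{-d}$. Let each node's table contain the value $1$, addressed by its string. Binary search with range sums finds the $j$th smallest string, for $h$ values of $j$ at a time. Its owner takes identifier $j$. This takes $\tilde O(1+n/h)$ steps. Message passing on the one-hot identifiers then gives each node its row of $A$. From now on $V=[n]$.

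*A controller.* We simulate a parallel random-access machine with $h$ processors, concurrent reads, exclusive writes and $\tilde O(N)$ memory cells. Every node keeps a copy of the $O(1)$ registers of every processor. The cells are divided among the nodes, $\tilde O(n^{k-1})$ each, and include the rows of $A$ and the input features.

A parallel read is one batch of range sums. Writes are carried out locally by the owners of the cells. Word arithmetic has circuits of size $\tilde O(1)$. A parallel instruction therefore takes $O(1)$ steps. Since all nodes see the registers, the controller can also request range sums and send the nodes $h$ records in $O(1)$ steps. Branching is implemented by computing each of the constantly many instruction types and selecting one.

We say that an operation has *cost $m$* if it takes $\tilde O(1+m/h)$ steps. On the controller, sorting, filtering and taking prefix sums of $m$ items have cost $m$. So does listing the elements of disjoint nonempty intervals of total length $m$, by prefix sums and binary search.

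**Part (ii).** Call a tuple *light in round $t\ge1$* if its $\chi_t$-class has at most half the size of its $\chi_{t-1}$-class, and *heavy* otherwise. Each old class contains at most one new class of heavy tuples. A tuple is light at most $\log_2N$ times. If $\ell_t$ counts the light tuples of round $t$, then

$$\sum_t\ell_t\le N\log_2N.\tag{2}$$

Choose $b=O(\log(n/\delta))$ sufficiently large, and a prime $2^{b-1}<P<2^b$. In particular, $P>N$ and isomorphism types have $b$-bit codes. We write elements of $\mathbb F_P$ as $b$-bit strings.

The seed consists of independent uniform elements of $\mathbb F_P$:

- $\alpha_{s,i,r}$, for $0\le s<T$, $i\in[k]$ and $0\le r\le b$;
- $\beta_{i,r}$, for $i\in[k]$ and $r\in[2b]$;
- one further element $\rho$.

A *label* is a pair $(s,x)$ with $0\le s<T$ and $x\in\{0,1\}^b$. Its weights are

$$\varphi_i(s,x)=\alpha_{s,i,0}\prod_{r=1}^b\alpha_{s,i,r}^{\,x_r}.$$

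Let $\lambda_0(e)=(0,\text{code of }\chi_0(e))$. For $0\le t<T$, define over $\mathbb F_P$

$$H_t(e)=\sum_{w\in V}\prod_{i=1}^k\varphi_i\big(\lambda_t(e[i\leftarrow w])\big),$$

where, for $t\ge1$,

$$\lambda_t(e)=\begin{cases}(t,H_{t-1}(e))&\text{if $e$ is light in round $t$},\\ \lambda_{t-1}(e)&\text{otherwise.}\end{cases}$$

**Proposition 2.** *Except with probability at most $k(b+1)T^2N^2/P$, for all $t<T$ the map $\lambda_t$ induces the partition of $\chi_t$, and $H_t$ induces the partition of $\chi_{t+1}$.*

Old weights are reused and new labels depend on them, so the rounds are not independent. Appendix B handles this dependence.

**Part (iii).** Given functions $\nu_1,\dots,\nu_k:V^k\to\mathbb F_P$, put

$$H_\nu(e)=\sum_w\prod_i\nu_i(e[i\leftarrow w]).$$

For each of the at most $kn^{k-1}$ tuples $e$ containing $u$, node $u$ stores the weights $\nu_i(e)$ and a *share* $\sigma_u(e)\in\mathbb F_P$. We maintain

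$$H_\nu(e)=\sum_{u\in\{e_1,\dots,e_k\}}\sigma_u(e).\tag{3}$$

Initially all weights and shares are zero.

**Proposition 3.** *The controller can change the weights of any $m$ tuples at cost $m$, preserving (3) for all tuples. It can also read any $m$ values of $H_\nu$ at cost $m$.*

*Proof.* Reading is a range sum over the shares. For changes, treat one index $i$ at a time, in batches of at most $h$ tuples. Suppose $\nu_i(f)$ increases by $\Delta(f)$ for each $f$ in the batch.

The equation $e[i\leftarrow w]=f$ holds exactly when $w=f_i$ and $e=f[i\leftarrow u]$ for some $u$. Since $H_\nu$ is linear in $\nu_i$, the change that $f$ causes at this $e$ is

$$\Delta(f)\prod_{j\ne i}\nu_j\big(e[j\leftarrow f_i]\big).\tag{4}$$

Every tuple in this product has $u$ in position $i$, so node $u$ knows its weight. The controller sends the records $(f,\Delta(f))$. For each record, node $u$ adds (4) to $\sigma_u(f[i\leftarrow u])$, and updates $\nu_i(f)$ if it stores it. This is a batch of $O(h)$ local lookups and increments. ∎

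**Part (iv).** Assume the conclusion of Proposition 2. Before round $t$, where $1\le t<T$, we maintain the following state.

- The weights are $\nu_i=\varphi_i\circ\lambda_{t-1}$, so the shares sum to $H=H_{t-1}$.
- The controller holds an ordering $\pi_1,\dots,\pi_N$ of the tuples in which every $\chi_{t-1}$-class is an interval. It stores each tuple's past labels and the left endpoint of its class. For each left endpoint it stores the right endpoint.
- Each node of a tuple knows the tuple's position, and two flags saying whether it is first or last in its class.

**Proposition 4.** *Round $t$ can be performed, and this state restored, at cost $\ell_t$. The probability over $\rho$ that any round fails is at most $2TN^2/P$.*

*Proof.* Put $D_j=0$ if $\pi_j$ is last in its class, and otherwise put

$$D_j=H(\pi_j)-H(\pi_{j+1}).$$

Call $j$ a *break* if $D_j\ne0$. The two tuples at a break lie in different new classes inside one old class, so at least one is light. Hence there are at most $2\ell_t$ breaks.

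*Finding the breaks.* For each tuple $e$ that it stores, at position $j$, node $u$ creates the table entries

$$\big(j,\ \rho^j\sigma_u(e)\big)\ \text{ unless $e$ is last},\qquad \big(j-1,\ -\rho^{j-1}\sigma_u(e)\big)\ \text{ unless $e$ is first},$$

with values reduced modulo $P$. By (3), the range sum over an interval $I$ is congruent to $\sum_{j\in I}D_j\rho^j$. This is zero if $I$ contains no break. Otherwise it is the value at $\rho$ of a nonzero polynomial of degree at most $N$.

The controller descends a balanced binary tree of intervals of $[N]$, level by level, and discards intervals with sum zero. At most $2\ell_t$ intervals survive at each level, so the search has cost $\ell_t$.

To bound the error, fix $\alpha$ and the identifiers, and consider the run in which every interval test is answered correctly. Its vectors $D$ do not depend on $\rho$, and it makes at most $2TN$ tests. Except with probability $2TN\cdot N/P$, none of its nonzero polynomials vanishes at $\rho$. In that case the actual run coincides with it.

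*Finding the light tuples.* A class without breaks does not split and needs no work. The breaks cut the other classes into at most $4\ell_t$ intervals on which $H$ is constant. The controller reads one hash from each interval, sorts the intervals by old class and hash, and adds their lengths. This gives the sizes of the new classes and identifies the light ones. It then lists the $\ell_t$ light tuples with their hashes. All of this has cost $\ell_t$.

*Restoring the state.* Consider an old class with $\ell>0$ light tuples. Move them to its last $\ell$ positions, sorted by hash. Move the heavy tuples that occupied those positions into the vacated ones. The heavy class, if there is one, keeps its left endpoint.

Only the light tuples, the at most $\ell$ displaced heavy tuples and the new last heavy tuple can change position, flags or left endpoint. Over all classes there are at most $3\ell_t$ such records and $O(\ell_t)$ changed right endpoints. The controller computes them for all classes together, by sorting and prefix sums, and sends the records to the nodes.

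Finally, it gives each light tuple the label $(t,H(e))$, using the hashes already read, and updates its weights by Proposition 3. Each of these operations has cost $\ell_t$. ∎

**Part (v).** The controller first computes all isomorphism types, sorts the tuples and installs the initial state. This has cost $N$. It then performs rounds $1,\dots,T-1$.

For the last round, regard a label as a string $z\in\{0,1\}^{2b}$ and put $\psi_i(z)=\prod_r\beta_{i,r}^{z_r}$. Write $\lambda=\lambda_{T-1}$. At cost $N$, the controller replaces all weights by $\psi_i\circ\lambda$, reads the resulting hashes $H^*(e)$, and sends the nodes

$$Y(e)=\big(\text{the list of labels that $e$ has received},\ H^*(e)\big).$$

The list has at most $1+\log_2N$ entries and is padded to a fixed length. By (2), the total number of steps is

$$\tilde O\Big(1+\frac Nh+\sum_{t<T}\Big(1+\frac{\ell_t}h\Big)\Big)=\tilde O\Big(T+\frac Nh\Big).$$

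We run the program for this fixed number of steps and let it idle if it finishes early. Proposition 1 gives the stated depth and width.

Fix $\alpha$, and hence the labels in both graphs. Distinct vectors of $k$ labels give distinct monomials in $\beta$, of degree at most $2kb$. Their multiplicities in $H^*(e)$ are at most $n<P$. Except with probability $8kbN^2/P$, we therefore have, for all tuples $e,e'$ from either graph,

$$H^*(e)=H^*(e')\ \Longrightarrow\ \{\!\{(\lambda(e[i\leftarrow w]))_{i}\}\!\}_w=\{\!\{(\lambda(e'[i\leftarrow w]))_{i}\}\!\}_w.\tag{5}$$

The failure probabilities for both graphs sum to at most $2n^22^{-d}+O(kbN^4/P)$. This is at most $\delta$ for suitable $d,b=O(\log(n/\delta))$. Assume that no failure occurs.

The definition of $Y$ uses neither the identifiers nor the ordering $\pi$, which proves (a).

For $t<T$, let $\mathrm{dec}_t$ return the last listed label whose first component is at most $t$. This label is $\lambda_t(e)$, so Proposition 2 applies. Let $\mathrm{dec}_T$ be the identity. Within a graph, $Y(e)$ is a function of $\chi_T(e)$, and it determines $\chi_T(e)$ by Proposition 2 and (5). This proves (b).

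For (c), suppose first that the multisets of $\chi_T$-colors agree. Then they agree in all earlier rounds, so the same colors are light in both graphs. By induction, $\lambda_t$ is the same function of $\chi_t$ in both graphs. Hence $Y$ is the same function of $\chi_T$, and its multisets agree.

Conversely, suppose the multisets of $Y$ agree, and choose a bijection $e\mapsto\bar e$ from the tuples of $G$ to those of $G'$ that preserves $Y$. We prove by induction on $t\le T$ that $\chi_t(e)=\chi_t(\bar e)$ for all $e$. For $t=0$ this holds because $Y$ contains $\lambda_0$.

Assume it for some $t<T$. If $f$ in $G$ and $f'$ in $G'$ have the same label $\lambda$, then so do $\bar f$ and $f'$. Proposition 2 in $G'$ gives

$$\chi_t(f')=\chi_t(\bar f)=\chi_t(f).$$

Applying this to the members of the multisets in (5) gives $\mathcal M_t(e)=\mathcal M_t(\bar e)$. This completes the induction and the proof of Theorem 1. ∎

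## 6 Conclusions

Rank-one attention and a single learned square suffice to run all of 2-FWL at near-linear width. The total attention is within logarithmic factors of what two rounds require. The same construction runs $k$-FWL.

The simulation reproduces color partitions through hashes, whereas Puny et al. compute numerical power sums with one very large layer per round. Our optimality claims concern $k=2$, and the lower bound on attention weakens when wide message passing is used repeatedly. We have not proved optimality for $k\ge3$, or that end-to-end training finds these networks.

## A Proof of Proposition 1

Put $\theta=1/(100n)$, and call a number a *clean bit* if it is within $2\theta$ of its intended value $\pm1$. Define

$$g(x)=\frac{3x-x^3}{2},\qquad \mathrm{nand}(x,y)=1-\frac{(1+x)(1+y)}2.$$

**Stages.** A *stage* optionally aggregates and then computes each new feature as $x$, $g(x)$ or $g(\mathrm{nand}(x,y))$. Here $x,y$ are affine forms in the old features and aggregates, whose coefficients have absolute sum at most $3$. All inputs to stages below lie in $[-2,2]$.

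Since $xy=((x+y)^2-(x-y)^2)/4$, a stage takes $O(1)$ quadratic layers and $O(1)$ units per feature. Its intermediate values are bounded by an absolute constant. Writing $z^2=R^2q(z/R)$ for a large absolute $R$ puts all arguments of $q$ in $[-1,1]$.

Each output is computed from its affine forms by constantly many operations on a bounded domain. An $\varepsilon$-execution therefore changes it by at most $C\varepsilon$, for an absolute $C\ge1$. Take $c=1/(100C)$, so that each stage adds error at most $\theta$. The first stage loads the seed and the blank memory from its biases.

**Gates.** The function $g$ is odd, and

$$1-g(x)=\tfrac12(x-1)^2(x+2).\tag{6}$$

Thus $|1-g(x)|\le2(x-1)^2$ on $[0,2]$. On clean inputs, $\mathrm{nand}$ is within $5\theta$ of the correct bit. A stage computing $g\circ\mathrm{nand}$ then has error at most $50\theta^2+\theta\le2\theta$, so its output is clean. Likewise, $g$ copies a clean bit to a clean bit. Each Boolean circuit of the program is therefore evaluated in $\tilde O(1)$ stages of width $\tilde O(W)$.

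**Signs.** We claim that $O(\log n)$ stages of $g$ turn any $x$ with $8\theta\le|x|\le5/4$ into a clean bit of the same sign. By symmetry let $x>0$.

On $[8\theta,1/2]$ we have $g(x)-\theta\ge11x/8-x/8=5x/4$. Also $g(x)+\theta\le1+\theta$. The iterates thus enter $[1/2,5/4]$ within $O(\log n)$ stages.

On that interval, (6) gives $|1-g(x)|\le\frac58|1-x|$. The iterates remain there, and after $O(\log n)$ further stages they are within $3\theta$ of $1$. One more stage gives error at most $18\theta^2+\theta\le2\theta$.

**Global sums.** Suppose each node holds a clean bit, and $s$ of these bits are positive. One head returns their average $\mu$, which is within $2\theta$ of $(2s-n)/n$. Let an integer $\tau$ be given in binary by clean bits $y_j$, for $0\le j\le\lfloor\log_2n\rfloor$. In one stage compute

$$\frac{\mu+1}4-\sum_j\frac{2^j(1+y_j)}{4n}+\frac1{4n}.$$

The result is within $3\theta$ of $(s-\tau+\frac12)/(2n)$, whose absolute value lies in $[25\theta,1]$. Taking its sign decides whether $s\ge\tau$.

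Binary search now finds $s$ with $O(\log n)$ comparisons. Repeating this for each bit position of a word, and combining the counts by a Boolean circuit, gives the sum of the proposed words. The $h$ heads handle the $h$ sums in parallel, in $\tilde O(1)$ stages. All other memory bits are copied by $g$ meanwhile.

**Message passing.** Each node sends $(1+y)/2$ for every clean bit $y$ of its unit vector. A neighbor sum is within $n\theta=1/100$ of its correct value, which is $0$ or $1$ because the unit vectors are distinct. Doubling, subtracting $1$ and taking the sign recovers a clean bit. ∎

## B Proof of Proposition 2

Define the *origin* of $e$ at time $t$ as $o_t(e)=(s,\chi_s(e))$, where $s\le t$ is the last round in which $e$ was light, or $s=0$ if there is none. Origins depend only on the graph. Since each class has at most one heavy subclass, induction on $t$ shows that $o_t$ and $\chi_t$ induce the same partition.

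For every seed, induction also shows that $\lambda_t$ is a function of $\chi_t$ and that $H_t$ is a function of $\chi_{t+1}$. An origin $o$ of round $s$ therefore has a well-defined label $(s,x_o)$. Write $\alpha_s$ for the block of seed elements with first index $s$. The string $x_o$ depends only on $\alpha_0,\dots,\alpha_{s-1}$.

Introduce variables $y_{i,o}$ and polynomials

$$Q_{t,e}=\sum_{w\in V}\prod_{i=1}^k y_{i,\,o_t(e[i\leftarrow w])}.$$

Substituting $y_{i,o}=\varphi_i(s,x_o)$ turns $Q_{t,e}$ into $H_t(e)$. If $\chi_{t+1}(e)\ne\chi_{t+1}(e')$, then $\mathcal M_t(e)\ne\mathcal M_t(e')$. Since multiplicities are less than $P$, the difference $Q_{t,e}-Q_{t,e'}$ is nonzero over $\mathbb F_P$. There are at most $TN^2$ such differences, and they do not depend on the seed.

We substitute for the origins in order of their rounds. Fix $\alpha_0,\dots,\alpha_{s-1}$, and suppose all differences remain nonzero after substitution for rounds below $s$. If $s>0$, the differences with $t=s-1$ are now nonzero constants. Distinct origins of round $s$ thus have distinct strings $x_o$. For $s=0$ this holds by the choice of codes.

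Now substitute for round $s$, treating $\alpha_s$ as formal variables. Each monomial contains at most one variable $y_{i,o}$ for each $i$. After substitution, the factor $\alpha_{s,i,0}$ shows whether it contained such a variable of round $s$. If it did, the exponents of $\alpha_{s,i,1},\dots,\alpha_{s,i,b}$ identify $o$. Distinct monomials therefore remain distinct, and every difference remains nonzero.

View a difference as a polynomial in the remaining $y$ variables, and choose a nonzero coefficient. It has degree at most $k(b+1)$ in $\alpha_s$, and $\alpha_s$ is independent of the earlier blocks. This coefficient vanishes with probability at most $k(b+1)/P$.

A union bound over the differences and the $T$ substitutions gives the stated probability. If no difference vanishes, distinct origins have distinct labels, and each $H_t$ separates the classes of $\chi_{t+1}$. ∎

## C Proof of Theorem 2

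Let $a=\lfloor n/8\rfloor$, and let $J$ be the $a\times a$ all-ones matrix. For $Z\in\{0,1\}^{a\times a}$, let $F_Z$ be the bipartite graph with biadjacency matrix

$$\begin{pmatrix}Z&J-Z\\J-Z&Z\end{pmatrix}.$$

It is $a$-regular on a fixed set $U$ of $4a$ vertices. Attach a leaf $u'$ to each $u\in U$, and add isolated vertices to reach $n$ vertices. Call the result $G_Z$.

**The partition of leaf pairs nearly determines $Z$.** In a graph of order $n$ without features, $\chi_1(x,y)$ records exactly the isomorphism type, the two degrees and the number of common neighbors.

Take distinct $u,v\in U$ and consider the members of $\mathcal M_1(u',v')$.

- The members given by leaves and isolated vertices form a fixed multiset.
- The members given by $w\in\{u,v\}$ depend only on $A_{uv}$.
- The member given by any other $w\in U$ depends only on $(A_{uw},A_{wv})$.

By regularity, $\chi_2(u',v')$ is determined by $A_{uv}$ and the number of common neighbors of $u,v$ in $F_Z$. The pairs of distinct leaves thus fall into at most $2(a+1)$ classes.

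The color $\chi_2(u',v')$ also determines the number of walks of length three from $u'$ to $v'$, which is $A_{uv}$. The edges of $F_Z$ therefore correspond to a union of these classes. Consequently, any one partition of the leaf pairs arises from at most $2^{2a+2}$ matrices $Z$.

**Counting outputs.** By averaging, fix all randomness so that the network succeeds on at least half of the $2^{a^2}$ graphs $G_Z$. The list of final features of the leaves then takes at least $2^{a^2-2a-3}$ values. Hence

$$4a\,p\,d_{\rm out}\ge a^2-2a-3.$$

Before the first message passing layer, no feature depends on $Z$. In that layer, leaf $u'$ receives only the message of $u$, which is also independent of $Z$. By induction over the layers, the final features of the leaves are determined by the $\kappa^2+1$ numbers $m_2^Tm_3$ and $\eta$ of each head, together with the $4aM$ neighbor sums that the leaves receive later. These occupy at most $p(2K+4aM)$ bits. Therefore

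$$p\,(2K+4aM)\ge a^2-2a-3.$$

Since $a=\lfloor n/8\rfloor$, both bounds follow. ∎
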